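\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\eps{\epsilon}
\def\ve{\varepsilon}
\def\hb{\widehat\beta}
\def\hs{\widehat\sigma}
\def\Nex{\mathcal N_{\rm ex}}
\def\Nsd{\mathcal N_{\rm sd}}
\def\Pr{\mathbb P}
\def\E{\mathbb E}
\def\argmin{\mathop{\rm arg\,min}}

\begin{document}

\title[Confidence Regions for Parameters of Growing Dimension]
{Confidence Regions for Parameters of Growing Dimension in High-Dimensional Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how many coefficients of a sparse linear model can be treated
jointly by bias correction. The main theorem of Zhang and Zhang covers a fixed number
$m$ of coefficients when $k=s\log p$ is $o(\sqrt n)$. We allow $m$ to be as large as
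a small multiple of $n$. For typical Gaussian designs with an unknown, well-conditioned
covariance matrix, we construct scores whose standardized bias has Euclidean norm of
order $\{k(k+m)/n\}^{1/2}$. The intervals for contrasts then remain valid for
$m=o(n/k)$. Moreover, a confidence ellipsoid has the coverage and power of a classical
$F$ region when $k=o(\min\{n^{1/2}m^{1/4},\,n/m^{1/2}\})$. This condition is never
stronger than $k=o(\sqrt n)$, and it permits $k=o(n^{2/3})$ when $m\asymp n^{2/3}$.
Lower bounds show that both ranges are sharp for inference conditional on the design.
For $k=o(\sqrt n)$ the ellipsoid can be computed in polynomial time, whatever $m$ is.
\end{abstract}

\maketitle

\section{Introduction}
High-dimensional data often raise questions about many regression coefficients at once.
The genes in a pathway, the levels of a factor and the interactions of a treatment form
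blocks whose size need not be small. In the classical linear model, the $F$ statistic
gives a confidence ellipsoid for such a block and simultaneous intervals for all its
contrasts. Much less is known when the number of variables $p$ exceeds the sample
size $n$.

Inference about one coefficient is by now well understood. Let $s$ be the sparsity of
the coefficient vector and $k=s\log p$. Zhang and Zhang \cite{ZZ14} introduced the
low-dimensional projection estimator (LDPE), also called the debiased Lasso. Their main
theorem justifies intervals for contrasts of a fixed number of coefficients when
$k=o(\sqrt n)$. Related methods were developed in \cite{BCH14,JM14,vdGBRD14}. The
sparsity condition can be relaxed if the design covariance is known or has a sparse
inverse \cite{JM18,BZ22}. Without such information, and for $s\le p^{1/2-\delta}$,
root-$n$ inference about one coefficient requires $k=O(\sqrt n)$ \cite{RSZZ15,CG17}.
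A single contrast with many nonzero entries can be handled by an estimator built for
that contrast \cite{CCG21,XH26}, but this does not give a joint region.

Among existing results, those of Mitra and Zhang \cite{MZ16} and van de Geer and
Stucky \cite{vdGS16} are closest to ours. They construct $\chi^2$ regions for $m$
coefficients and bound the bias through the $\ell_1$ or group $\ell_1$ error of an
initial estimator. Without group sparsity, this gives at best a remainder of order
$s\{(m+\log p)(\log p)/n\}^{1/2}$, so the permitted sparsity falls like $m^{-1/2}$.
Quadratic tests without bias correction, as in \cite{CLC23}, suit large blocks and need
$k=o(\sqrt m)$. For $m\asymp\sqrt n$, both approaches stop at $s\approx n^{1/4}$.
Rectangular regions \cite{ZZ14,ZC17,DBZ17} and the group test of \cite{GRBC21} allow
any $m$. However, up to logarithms, they are guaranteed to reject a false value only at
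Euclidean distances $(m/n)^{1/2}$ and $n^{-1/4}$ respectively. An $F$ region does so at
distance $m^{1/4}n^{-1/2}$.

We propose to choose the $m$ score vectors together, by controlling the spectral norms
of submatrices of their correlations with the other variables. The standardized bias of
the whole block then has Euclidean norm of order
\begin{equation}\label{Delta}
\Delta=\{k(k+m)/n\}^{1/2}.
\end{equation}
No sparsity is required of the block itself or of the inverse design covariance. The
intervals of \cite{ZZ14} are valid for all contrasts in the block when $\Delta\to0$.
The ellipsoid behaves like an $F$ region under the weaker condition
$\Delta^2=o(\sqrt m)$, that is,
\begin{equation}\label{threshold}
s\log p=o\big(\min\{n^{1/2}m^{1/4},\ n/m^{1/2}\}\big).
\end{equation}
For fixed $m$ this is the condition of \cite{ZZ14}. For $m\asymp\sqrt n$ it raises the
exponent $1/4$ mentioned above to $5/8$, and for $m\asymp n^{2/3}$ the exponent is
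$2/3$. We prove matching lower bounds for both problems.

Thus a large block tolerates a less sparse nuisance parameter than one coefficient
does. The squared bias $k^2/n$, unavoidable for one coefficient, need be paid only once
for the whole block. Each further coefficient adds only $k/n$, while a $\chi^2_m$
statistic is insensitive to a squared bias of order $o(\sqrt m)$. Our method for the
full range \eqref{threshold} involves an exhaustive search. A semidefinite program
suffices for $k=o(\sqrt n)$, and a bound for low-degree polynomials suggests that fast
algorithms cannot go much further.

\section{Methodology}
We consider the linear model
\begin{equation}\label{LM}
y=X_G\beta_G+X_{-G}\beta_{-G}+\ve,\qquad \ve\sim N(0,\sigma^2I_n),
\end{equation}
where $X=(x_1,\ldots,x_p)\in\R^{n\times p}$, $\sigma$ is unknown, $G$ is a preconceived
set of $m$ indices, and $-G$ is the set of the other $q=p-m$ indices. Coverage and
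power are computed with $X$ held fixed. Except in Proposition~\ref{prop-2}, random
designs serve only to show that a property of $X$ is typical.

For a matrix $A$, let $\|A\|$ and $s_{\min}(A)$ be its largest and smallest singular
values, $A_S$ its columns in $S$, and $A_{I,S}$ the rows of $A_S$ in $I$. We write
$A\preceq B$ if $B-A$ is positive semidefinite, and $x\vee y=\max(x,y)$. Throughout,
$p\ge3$, $s\ge1$, $k=s\log p$, and $\alpha\in(0,1)$ is fixed.

\subsection{Bias corrected estimators of a block}
A score matrix is an $n\times m$ matrix $Z$, determined by $X$, such that $Z^TX_G$ is
invertible. Given an initial estimator $\hb^{(init)}$ of $\beta_{-G}$, the block form
of the LDPE, as in \cite{MZ16,vdGS16}, is
\begin{equation}\label{LDPE}
\hb_G=(Z^TX_G)^{-1}Z^T\big(y-X_{-G}\hb^{(init)}\big).
\end{equation}
Let $P$ be the orthogonal projection onto the column space of $Z$ and
$h=\hb^{(init)}-\beta_{-G}$. Since $PX_G(Z^TX_G)^{-1}Z^T=P$,
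\begin{equation}\label{decomp}
PX_G(\hb_G-\beta_G)=P\ve-PX_{-G}h.
\end{equation}
The noise term $(Z^TX_G)^{-1}Z^T\ve$ of $\hb_G$ has covariance $\sigma^2V$, where
$V=(X_G^TPX_G)^{-1}$.

\subsection{Relaxed projections}
We measure a score matrix by the bias and noise factors
\begin{equation}\label{eta-tau}
\eta(s)=\max\big\{\|PX_{-G}u\|_2:\ \|u\|_2\le1,\ \|u\|_1\le\sqrt s\big\},\qquad
\tau=\|V\|^{1/2}.
\end{equation}
For $G=\{j\}$, $\eta(1)$ and $\tau$ are the factors $\eta_j$ and $\tau_j$ of
\cite{ZZ14}. An analysis based on the $\ell_1$ error alone uses
$\eta(s)\le\sqrt s\,\eta(1)$, a bound of order $\sqrt{sm+k}$. Our aim is the order
$\sqrt{m+k}$.

We use one of two penalties on $m\times q$ matrices $B$. With
$d=\lceil m/\log p\rceil$, the \emph{exhaustive} penalty is
\[
\Nex(B)=(d\log p)^{-1/2}\max_{|S|\le d}\|B_S\|.
\]
The \emph{semidefinite} penalty $\Nsd(B)$ is the least $t\ge0$ for which some symmetric
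matrix $E$ satisfies
\begin{equation}\label{sdp}
\begin{pmatrix}tI_m&B\\ B^T&tmI_q+E\end{pmatrix}\succeq0,\qquad
\max_{j,l}|E_{jl}|\le t\big(\sqrt{m\log p}+\log p\big).
\end{equation}
This way of certifying a sparse eigenvalue is borrowed from sparse principal component
analysis \cite{dAEJL07,BR13}. Both penalties satisfy
$\mathcal N(AB)\le\|A\|\,\mathcal N(B)$ for $m\times m$ matrices $A$.

\subsection{Specific implementations}
The initial estimator uses a set $I_1$ of observations and the score matrix uses a set
$I_2$. In the \emph{unsplit} version, both are $\{1,\ldots,n\}$. In the \emph{split}
version, $I_1=\{1,\ldots,\lfloor n/2\rfloor\}$ and $I_2$ is its complement. We assume
that $X_{I_1,G}$ and $X_{I_2,G}$ have rank $m$ and that $\nu=|I_1|-m$ is positive.

Let the columns of $O$ be an orthonormal basis, determined by $X_{I_1,G}$, of the
orthogonal complement of the column space of $X_{I_1,G}$. Then
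$\widetilde y=O^Ty_{I_1}$ follows a linear model with $\nu$ observations, design
$\widetilde X=O^TX_{I_1,-G}$ and coefficient vector $\beta_{-G}$. We apply the scaled
Lasso \cite{SZ12}:
\begin{equation}\label{scaled}
\{\hb^{(init)},\hs\}=\argmin_{b,\sigma}\Big\{
\frac{\|\widetilde y-\widetilde Xb\|_2^2}{2\nu\sigma}+\frac\sigma2
+\lambda_0\sum_{l\notin G}\frac{\|\widetilde x_l\|_2}{\sqrt\nu}|b_l|\Big\},\qquad
\lambda_0=4\sqrt{\frac{\log q}{\nu}}.
\end{equation}
The oracle noise level is $\sigma^*=\|O^T\ve_{I_1}\|_2/\sqrt\nu$.

Let the columns of $U\in\R^{n\times m}$ be an orthonormal basis of the column space of
$X_{I_2,G}$, extended by zero outside $I_2$. For $\mathcal N=\Nex$ or $\Nsd$, we take
$Z$ to be a solution of the convex program
\begin{equation}\label{program}
\Lambda=\min\big\{\|Z\|+\mathcal N(Z^TX_{-G}):\ Z^TU=I_m,\
\text{the rows of $Z$ outside $I_2$ vanish}\big\}.
\end{equation}
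It is feasible, since $Z=U$ is allowed, and it does not involve $s$. With $\Nsd$ it is
a semidefinite program of polynomial size. With $\Nex$ it has $\binom qd$ matrix
constraints. Its value certifies both factors.

\begin{proposition}\label{prop-1}
For every design, a solution of \eqref{program} satisfies
$\tau\le\Lambda/s_{\min}(X_{I_2,G})$. For all $s\ge1$, it satisfies
$\eta^2(s)\le4\Lambda^2(m+k)$ with the exhaustive penalty, and
$\eta^2(s)\le\Lambda^2(m+k+s\sqrt{m\log p})$ with the semidefinite penalty.
\end{proposition}

\subsection{Confidence intervals and regions}
For $0\ne a\in\R^m$, the interval for $a^T\beta_G$ is given by
\begin{equation}\label{CI}
|a^T\hb_G-a^T\beta_G|\le\hs\,\Phi^{-1}(1-\alpha/2)(a^TVa)^{1/2},
\end{equation}
where $\Phi$ is the standard normal distribution function. With $f_\alpha$ the upper
$\alpha$ quantile of $F_{m,\nu}$, the confidence ellipsoid is
\begin{equation}\label{CR}
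\mathscr C=\big\{b\in\R^m:\ \|PX_G(\hb_G-b)\|_2^2\le mf_\alpha\hs^2\big\}.
\end{equation}
It is equivalent to the simultaneous Scheff\'e intervals
$a^T\hb_G\pm\hs(mf_\alpha\,a^TVa)^{1/2}$, $a\in\R^m$.

Our benchmark is an exact $F$ region based on a $N(\beta_G,\sigma^2V)$ estimator. It
contains a given point $b$ with probability
\[
\Psi(\mu^2)=\Pr\{F_{m,\nu}(\mu^2)\le f_\alpha\},\qquad
\mu^2=\mu^2(b)=(b-\beta_G)^TV^{-1}(b-\beta_G)/\sigma^2,
\]
where $F_{m,\nu}(\mu^2)$ has noncentrality $\mu^2$. If $\nu\ge m$ and $\nu\to\infty$,
then
\begin{equation}\label{Psi}
\Psi(\mu^2)\to1-\alpha\iff\mu^2/\sqrt m\to0,\qquad
\Psi(\mu^2)\to0\iff\mu^2/\sqrt m\to\infty.
\end{equation}
This follows from the noncentral $\chi^2_m$ limit along subsequences with constant $m$,
and from the central limit theorem along those with $m\to\infty$.

\section{Theoretical Results}
We first give finite-sample bounds for any deterministic design and any score matrix.
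We then check their conditions for Gaussian designs, and finally show that the resulting
ranges of $(m,s)$ cannot be enlarged.

\subsection{Confidence regions for a preconceived block, deterministic design}
Let $\lambda_{univ}=\sqrt{(2/n)\log p}$. We impose the capped-$\ell_1$ condition of
\cite{ZZ14} on the nuisance coefficients only:
\[
\mathscr B(s)=\Big\{(\beta,\sigma):\
\sum_{l\notin G}\min\{|\beta_l|/(\sigma\lambda_{univ}),1\}\le s\Big\}.
\]
This class contains $\mathscr B_0(s)=\{(\beta,\sigma):\|\beta_{-G}\|_0\le s\}$.
The generic conditions on the initial estimators are
\begin{equation}\label{init}
\Pr\big\{\|h\|_2\vee(\|h\|_1/\sqrt s)>C_1\sigma\sqrt{k/n}\big\}\le\eps,\qquad
\Pr\big\{|\hs/\sigma^*-1|>C_2k/n\big\}\le\eps,
\end{equation}
where $\sigma^*$ is a random variable with $\nu(\sigma^*/\sigma)^2\sim\chi^2_\nu$.

\begin{theorem}\label{th-1}
Suppose \eqref{init} holds. Let $\eps_n'=C_1\eta(s)\sqrt{k/n}$ and $\eps_n''=C_2k/n$.

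(i) With probability at least $1-\eps$, simultaneously for all $a\in\R^m$,
\begin{equation}\label{th-1-1}
\big|a^T(\hb_G-\beta_G)-a^T(Z^TX_G)^{-1}Z^T\ve\big|\le\sigma\eps_n'(a^TVa)^{1/2}.
\end{equation}
If $\max(\eps,\eps_n',\eps_n'',1/\nu)\to0$, then
\begin{equation}\label{th-1-2}
\sup_{a\ne0}\big|\Pr\{\text{\eqref{CI} holds}\}-(1-\alpha)\big|\to0.
\end{equation}

(ii) Suppose $\eps_n''\le1/2$ and $(h,\hs,\sigma^*)$ is independent of $P\ve$, as in the
split version. Then for every $b\in\R^m$, with $\mu=\mu(b)$,
\begin{equation}\label{th-1-3}
\big|\Pr\{b\in\mathscr C\}-\Psi(\mu^2)\big|\le
\frac{\eps_n'(\eps_n'+2\mu)}{\sqrt{8m}}+\eps_n''\sqrt{m+\mu^2}+2\eps.
\end{equation}
In particular, the coverage of $\mathscr C$ differs from $1-\alpha$ by at most
$(\eps_n')^2/\sqrt{8m}+\eps_n''\sqrt m+2\eps$.
\end{theorem}

\begin{remark}\rm
For $m=1$ we have $\eps_n'\le C_1\eta_js\sqrt{(\log p)/n}$, and part (i) is the
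expansion in Theorem~1 of \cite{ZZ14}. Part (ii) does not require $\eps_n'\to0$.
Even for $m=1$, its coverage error is quadratic in $\eps_n'$, whereas the error in that
theorem is linear.
\end{remark}

\subsection{Checking conditions for Gaussian designs}
Let $P_\Sigma$ be the law under which the rows of $X$ are iid $N(0,\Sigma)$. With
$\Delta$ as in \eqref{Delta}, put
\[
\bar\Delta^2=\Delta^2+(k^2/n)\sqrt{m/\log p}.
\]

\begin{theorem}\label{th-2}
Suppose $\Sigma$ has unit diagonal and eigenvalues in a fixed interval
$[c_*,c^*]\subset(0,\infty)$. Let $n\to\infty$ with $p\ge n$, $k=o(n)$ and
$1\le m\le\delta_0n$, where $\delta_0=c_*/(100c^*)$. Use \eqref{scaled} and
\eqref{program}. There are sets $\mathscr X_n$ with $P_\Sigma(\mathscr X_n)\to1$ such
that the following statements hold uniformly over $X\in\mathscr X_n$ and
$(\beta,\sigma)\in\mathscr B(s)$.

(i) In both the split and the unsplit version, \eqref{init} holds with bounded
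$C_1,C_2$ and $\eps=O(1/p)$, and $\tau=O(n^{-1/2})$. With the exhaustive penalty,
$\eps_n'=O(\Delta)$. Consequently \eqref{th-1-2} holds if $\Delta\to0$.

(ii) In the split version with the exhaustive penalty, the coverage of $\mathscr C$ is
$1-\alpha+O(\Delta^2/\sqrt m)$. Under \eqref{threshold},
\begin{equation}\label{F-limit}
\sup_{b\in\R^m}\big|\Pr\{b\in\mathscr C\}-\Psi(\mu^2(b))\big|\to0.
\end{equation}

(iii) With the semidefinite penalty, (i) and (ii) hold with $\bar\Delta$ in place of
$\Delta$ and $\bar\Delta^2=o(\sqrt m)$ in place of \eqref{threshold}. In particular,
$k=o(\sqrt n)$ implies \eqref{F-limit} for every $m\le\delta_0n$. If $k=o(\sqrt n)$ and
$m=o(n)$, the coverage of the unsplit version also tends to $1-\alpha$.

(iv) In the setting of (ii), but without \eqref{threshold}, replace $mf_\alpha$ in
\eqref{CR} by $m+A(\sqrt m+\Delta^2)$. For suitable constants $A,A'$ and all large $n$,
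this region has coverage at least $1-\alpha$, and each $b$ with
$n\|b-\beta_G\|_2^2\ge A'\sigma^2(\sqrt m+\Delta^2)$ belongs to it with probability at
most $\alpha$.
\end{theorem}

\begin{remark}\rm
None of these procedures uses $\Sigma$. Only the one in (iv) uses $s$, $c_*$ and $c^*$.
Under the condition $k=o(\sqrt n)$ of \cite{ZZ14}, part (i) replaces a fixed $m$ by any
$m=o(n/k)$, which includes all $m=O(\sqrt n)$. The semidefinite program attains this
entire range when $s^3(\log p)^2=O(n)$, since $\Delta\to0$ then implies
$\bar\Delta\to0$.
\end{remark}

\subsection{Necessity of the conditions}
The next theorem applies to all procedures, including randomized ones that use $s$.
It holds for most individual designs with independent standard Gaussian entries.

\begin{theorem}\label{th-3}
Fix $\delta\in(0,1)$. Let $n\to\infty$ with $p\ge n$, $m\le n/4$, $s$ an integer and
$k=o(n)$. There are a constant $c=c(\delta)>0$, a sequence $e_n\to0$ and sets
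$\mathscr X_n'$ with $P_{I_p}(\mathscr X_n')\to1$ such that the following statements
hold for every $X\in\mathscr X_n'$.

(i) Suppose $s^2\le p^{1-\delta}$. For every confidence region $\mathscr C$ there is
$(\beta,\sigma)\in\mathscr B_0(s)$ with
\[
\|\beta_G\|_2\ge c\sigma\Delta/\sqrt n,\qquad
\Pr_{\beta,\sigma}\{0\in\mathscr C\}\ge\Pr_{0,1}\{0\in\mathscr C\}-e_n.
\]

(ii) Suppose $s(s+m)\le p^{1-\delta}$. For every estimator $\widetilde\beta_G$ there are
$(\beta,\sigma)\in\mathscr B_0(s)$ and a unit vector $a$ with
\[
\Pr_{\beta,\sigma}\big\{|a^T(\widetilde\beta_G-\beta_G)|\ge c\sigma\Delta/\sqrt n\big\}\ge1/5.
\]
\end{theorem}

Part (i) shows that \eqref{threshold} is necessary as well as sufficient. Suppose that
some region satisfies \eqref{F-limit} uniformly over $\mathscr B_0(s)$, with
$\|V\|=O(1/n)$. At the parameter given by (i), $\mu^2(0)$ is at least a constant
multiple of $\Delta^2$, while $\Psi(\mu^2(0))\to1-\alpha$. By \eqref{Psi},
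$\Delta^2=o(\sqrt m)$. More generally, a separation of order $\sigma m^{1/4}/\sqrt n$
is needed even when $\beta_{-G}$ and $\sigma$ are known \cite{Bar02}. Together with
Theorem~\ref{th-2}(iv), this shows that the minimax separation for testing $\beta_G=0$
on these designs is of order
\[
\sigma\big\{m^{1/4}/\sqrt n+\sqrt{k(k+m)}/n\big\}.
\]
Part (ii) shows that no estimator of $\beta_G$ is root-$n$ consistent for all contrasts
unless $\Delta=O(1)$.

For $m\le k$, the proof adapts the construction of \cite{RSZZ15,CG17} to a fixed
design. The new part is the term $km/n$ in $\Delta^2$. For part (i) we obtain it by
reflecting the design, which reduces the problem to detection with unknown variance
\cite{ITV10,Ver12}.

The extra term in $\bar\Delta^2$ is $s^2\sqrt m\,(\log p)^{3/2}/n$. The following
proposition shows that, up to logarithms, it is also a barrier for polynomials of
polylogarithmic degree. The method is surveyed in \cite{KWB22} and was applied to a
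single linear functional in \cite{XH26}.

\begin{proposition}\label{prop-2}
Let $s$ and $D\le n$ be positive integers, $m\le p/2$, $4s^2\le p$ and $s\sqrt m\le n$.
Let $\Pr_0$ be the joint law of $(X,y)$ for $\Sigma=I_p$, $\beta=0$ and $\sigma=1$.
There is a mixture $\Pr_1$ of Gaussian-design models with the following properties.
In each of them, $\Sigma$ has unit diagonal and eigenvalues in $[1/2,3/2]$,
$\|\beta_{-G}\|_0\le s$, $\sigma\le1$, and $n\|\beta_G\|_2^2\ge c\,s^2\sqrt m/(nD)$
for a numerical constant $c>0$. Every polynomial $f(X,y)$ of degree at most $2D$
satisfies
\[
|\E_1f-\E_0f|\le2sp^{-1/2}({\rm Var}_0f)^{1/2}.
\]
\end{proposition}

Thus for $\sqrt{nD}\ll s\ll\sqrt p$, such polynomials miss alternatives that an $F$
region would reject with probability tending to one. This is evidence of computational
hardness, but not a proof of it for all polynomial-time algorithms.

\section{Discussion}
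We have extended the main theorem of \cite{ZZ14} from finitely many coefficients to
blocks of size up to a constant multiple of $n$. One quantity, $\Delta^2=k(k+m)/n$,
governs the extension. It is to be compared with $1$ for individual contrasts and with
$\sqrt m$ for a confidence ellipsoid.

Our optimality statements concern orders of magnitude. We have not optimized $V$, sample
splitting costs a constant factor in width, and we have not studied the procedures by
simulation. The lower bounds require $p$ to exceed $s^2$, or $s(s+m)$, by a polynomial
factor. The necessity of $k=o(n/\sqrt m)$ relies on an unknown noise level and on
coefficients that may depend on $X$, which is appropriate for a deterministic design.
We do not know the exact threshold for $m\gg n^{2/3}$ when coverage and power are
averaged over a random design.

\section{Appendix}
We use three published results.

(A) Let $W$ be an $N\times r$ matrix with iid $N(0,1)$ entries, $M\succeq0$ a fixed
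matrix and $t>0$. Each of the inequalities
\[
\|WM^{1/2}\|\le\sqrt{{\rm tr}\,M}+\|M\|^{1/2}(\sqrt N+t),\qquad
s_{\min}(W)\ge\sqrt N-\sqrt r-t
\]
holds with probability at least $1-e^{-t^2/2}$. These are Gordon's inequalities
combined with Gaussian concentration \cite{Gor85,DS01}.

(B) \cite[Theorem 1]{RWY10}. Let $\widetilde X$ have $\nu$ iid $N(0,\Sigma')$ rows in
$\R^q$, with $\max_l\Sigma'_{ll}\le1$. With probability at least $1-c'e^{-c\nu}$, for
numerical constants $c,c'>0$,
\[
\|\widetilde Xu\|_2/\sqrt\nu\ge\tfrac14(u^T\Sigma'u)^{1/2}-9\sqrt{(\log q)/\nu}\,\|u\|_1
\quad\text{for all }u.
\]

(C) \cite[Theorem 4(i)]{ZZ14}, based on \cite{SZ12}, with $A=2$, $\xi=4$ and
$\eps=1/q$. Consider a Gaussian linear model whose $\nu\times q$ design $W$ has columns
of length $\sqrt\nu$ and whose coefficients satisfy
$\sum_l\min\{|b_l|/(\sigma\sqrt{(2/\nu)\log q}),1\}\le s'$, with $s'\ge1$. Suppose
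$|S|\,\|Wu\|_2^2\ge c_0\nu\|u_S\|_1^2$ whenever $|S|\le s'$ and
$\|u_{S^c}\|_1\le4\|u_S\|_1$. There are $c,C$ depending only on $c_0$ such that, if
$s'\lambda_0^2\le c$, the scaled Lasso with $\lambda_0=4\sqrt{(\log q)/\nu}$ satisfies
$\|\widehat b-b\|_1\le C\sigma^*s'\lambda_0$ and $|\hs/\sigma^*-1|\le Cs'\lambda_0^2$
with probability at least $1-2/q$.

\medskip
{\bf Proof of Proposition \ref{prop-1}.}
The constraints give $Z^TX_G=U^TX_G=:R$, which has the same singular values as
$X_{I_2,G}$. The bound on $\tau$ follows from $V=R^{-1}Z^TZ(R^{-1})^T$.
Since $Z^TZ\succeq Z^TUU^TZ=I_m$, we have $\|PX_{-G}u\|_2\le\|Bu\|_2$, where
$B=Z^TX_{-G}$. Let $\|u\|_2\le1$ and $\|u\|_1\le\sqrt s$.

For the exhaustive penalty, we use a standard device of compressed sensing. Sort the
coordinates of $u$ by decreasing magnitude and cut them into consecutive sets
$S_1,S_2,\ldots$ of size $d$, the last possibly smaller. Then
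$\|u_{S_{i+1}}\|_2\le\|u_{S_i}\|_1/\sqrt d$, so
\[
\|Bu\|_2\le\Lambda\sqrt{d\log p}\,\big(1+\sqrt{s/d}\big)
\le\Lambda\big(\sqrt{m+\log p}+\sqrt k\big)\le2\Lambda\sqrt{m+k}.
\]
For the semidefinite penalty, \eqref{sdp} gives $B^TB\preceq t^2mI_q+tE$ with
$t\le\Lambda$. Hence $\|Bu\|_2^2\le\Lambda^2\{m+s(\sqrt{m\log p}+\log p)\}$.
\hfill$\square$

\medskip
The proof of Theorem \ref{th-1} needs the following elementary lemma.

\begin{lemma}\label{lm-1}
Let $H_a$ be the distribution function of the $\chi^2_m$ law with noncentrality $a$.
For $a,a'\ge0$ and $x,t>0$,
\[
|H_a(x)-H_{a'}(x)|\le\frac{|a-a'|}{\sqrt{8m}},\qquad
|H_a(tx)-H_a(x)|\le|\log t|\sqrt{\frac{m+a}{4\pi}}.
\]
\end{lemma}

{\bf Proof.}
Let $G_i$ and $g_i$ be the distribution function and density of $\chi^2_i$. Then
$H_a=\E G_{m+2J}$ with $J\sim{\rm Poisson}(a/2)$, so
$\partial H_a/\partial a=\frac12\E(G_{m+2J+2}-G_{m+2J})$. Since
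$g_{i+2}(x)=xg_i(x)/i$, we have
$|G_{i+2}-G_i|\le\frac12\E|\chi^2_i/i-1|\le(2i)^{-1/2}$. This proves the first bound.
By Stirling's inequality,
$\sup_xxg_i(x)=(i/2)^{i/2}e^{-i/2}/\Gamma(i/2)\le\sqrt{i/(4\pi)}$.
Jensen's inequality then gives $xH_a'(x)\le\sqrt{(m+a)/(4\pi)}$, and the second bound
follows by integration. \hfill$\square$

\medskip
{\bf Proof of Theorem \ref{th-1}.}
(i) Outside the first event in \eqref{init}, $\|PX_{-G}h\|_2\le\sigma\eps_n'$ by
\eqref{eta-tau}. The remainder $r=\hb_G-\beta_G-(Z^TX_G)^{-1}Z^T\ve$ satisfies
$PX_Gr=-PX_{-G}h$ by \eqref{decomp}. Thus $r^TV^{-1}r\le(\sigma\eps_n')^2$, and
\eqref{th-1-1} follows from the Cauchy--Schwarz inequality. The noise term in
\eqref{th-1-1} is exactly $N(0,\sigma^2a^TVa)$, and $\hs/\sigma\to1$ in probability
under the stated conditions. This gives \eqref{th-1-2}.

(ii) By \eqref{decomp}, $PX_G(\hb_G-b)=P\ve+PX_G(\beta_G-b)-PX_{-G}h$. Given
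$(h,\hs,\sigma^*)$, its squared norm divided by $\sigma^2$ has distribution function
$H_{\widetilde\mu^2}$, where
$\widetilde\mu=\|PX_G(\beta_G-b)-PX_{-G}h\|_2/\sigma$. Therefore
\begin{equation}\label{mixture}
\Pr\{b\in\mathscr C\}=\E H_{\widetilde\mu^2}\big(mf_\alpha\hs^2/\sigma^2\big),\qquad
\Psi(\mu^2)=\E H_{\mu^2}\big(mf_\alpha(\sigma^*/\sigma)^2\big).
\end{equation}
Outside an event of probability $2\eps$, we have $|\widetilde\mu-\mu|\le\eps_n'$ and
$|\hs/\sigma^*-1|\le\eps_n''\le1/2$. There
$|\widetilde\mu^2-\mu^2|\le\eps_n'(\eps_n'+2\mu)$ and
$2|\log(\hs/\sigma^*)|\le3\eps_n''\le\sqrt{4\pi}\,\eps_n''$. Apply Lemma~\ref{lm-1},
first to change the noncentrality and then to change the argument. This gives
\eqref{th-1-3}. \hfill$\square$

\medskip
{\bf Proof of Theorem \ref{th-2}.}
Constants $C$ depend only on $c_*$ and $c^*$. The set $\mathscr X_n$ is the
intersection of the design events below, each of which has probability tending to one.
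Note that $q\ge p/2$, $\log p=o(n)$, and $\nu\ge n/3\ge m$ for large $n$.

(i) We begin with the initial estimator. The matrix $X_{I_1,-G}$ is the sum of
$X_{I_1,G}$ times a fixed matrix and a Gaussian residual independent of $X_{I_1,G}$.
Multiplication by $O^T$ removes the first term. Hence $\widetilde X$ has iid
$N(0,\Sigma')$ rows, where $\Sigma'$ is a Schur complement in $\Sigma$. Its eigenvalues
lie in $[c_*,c^*]$ and its diagonal entries are at most one. With probability tending
to one, $c_*/2\le\|\widetilde x_l\|_2^2/\nu\le2$ for all $l$ and (B) holds. The
column-standardized version $W$ of $\widetilde X$ then satisfies
\begin{equation}\label{RE}
\|u\|_2\le C\big(\|Wu\|_2/\sqrt\nu+\lambda_0\|u\|_1\big)\quad\text{for all }u.
\end{equation}
The rescaled coefficients satisfy the sparsity condition of (C) with $s'=2s$. On the
cone in (C), $\|u\|_1\le5\sqrt{2s}\,\|u\|_2$. Since $s\lambda_0^2\asymp k/n\to0$,
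\eqref{RE} gives the design condition of (C).

Let $h'$ be the error of \eqref{scaled} in the rescaled coordinates. Outside an event
of conditional probability $O(1/p)$, the conclusions of (C) hold, $\sigma^*\le2\sigma$,
and $\|W^TO^T\ve_{I_1}\|_\infty\le\nu\sigma\lambda_0$. Then
$\|h'\|_1\le C\sigma s\lambda_0$, and the Karush--Kuhn--Tucker conditions give
\[
\|Wh'\|_2^2/\nu\le\|h'\|_1\|W^TWh'\|_\infty/\nu
\le\|h'\|_1(\hs+\sigma)\lambda_0\le C\sigma^2s\lambda_0^2.
\]
By \eqref{RE}, $\|h'\|_2\le C\sigma\sqrt s\,\lambda_0$. The entries of $h$ and $h'$
agree up to bounded factors, so \eqref{init} holds.

Next we show that $\Lambda\le C$. In this step all matrices are restricted to the rows
in $I_2$, of which there are at least $n/2$. Write $X_G=X_{-G}\Gamma+\Xi$, where $\Xi$
is independent of $X_{-G}$. The rows of $\Xi$ have a covariance with eigenvalues in
$[c_*,c^*]$, and $\Gamma^T\Sigma_{-G,-G}\Gamma\preceq c^*I_m$. Let $Q$ be an
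orthonormal basis, determined by $\Xi$, of the column space of $\Xi$. Then
$B=Q^TX_{-G}$ has $m$ iid $N(0,\Sigma_{-G,-G})$ rows. By (A) with $t=\sqrt{\delta_0n}$,
with probability tending to one,
\[
\min\{s_{\min}(\Xi),s_{\min}(X_G)\}\ge0.5\sqrt{c_*n},\quad
\|B\Gamma\|\le0.3\sqrt{c_*n},\quad\|X_G\|\le2\sqrt{c^*n}.
\]
As $Q^TX_G=Q^T\Xi+B\Gamma$, we get $s_{\min}(Q^TX_G)\ge0.2\sqrt{c_*n}$ and hence
$s_{\min}(Q^TU)\ge0.1\sqrt{c_*/c^*}$. Thus $Z^o=Q(U^TQ)^{-1}$ is feasible in
\eqref{program}, and
\[
\Lambda\le10\sqrt{c^*/c_*}\,\{1+\mathcal N(B)\}.
\]
By (A) with $t=2\sqrt{d\log p}$ and a union bound over at most $p^d$ sets,
$\Nex(B)\le4\sqrt{c^*}$ with probability at least $1-1/p$. Each entry of
$B^TB-m\Sigma_{-G,-G}$ is a sum of $m$ independent centered products of standard normal
variables. By Bernstein's inequality and a union bound, all these entries are at most
$C(\sqrt{m\log p}+\log p)$ in absolute value, with probability at least $1-1/p$. Then
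\eqref{sdp} holds with $t^2=c^*\vee C$ and $E=(B^TB-m\Sigma_{-G,-G})/t$. So
$\Lambda\le C$ for both penalties. Proposition~\ref{prop-1} now gives
$\tau=O(n^{-1/2})$, and $\eps_n'=O(\Delta)$ or $O(\bar\Delta)$ according to the
penalty. Theorem~\ref{th-1}(i) completes the proof of (i).

(ii) Both $\eps_n''\sqrt m$ and $1/p$ are $O(k\sqrt m/n)=O(\Delta^2/\sqrt m)$, so the
coverage bound follows from \eqref{th-1-3}. For \eqref{F-limit}, it suffices to
consider sequences along which $\mu^2/\sqrt m$ is bounded or tends to infinity. In the
first case the right-hand side of \eqref{th-1-3} tends to zero. In the second, choose
$\mu_0\le\mu$ with $\mu_0^2/\sqrt m\to\infty$ so slowly that this right-hand side,
evaluated at $\mu_0$, tends to zero. With probability $1-\eps$ we have
$\widetilde\mu\ge\mu_0-\eps_n'>0$, and $H_a(x)$ decreases in $a$. Hence \eqref{mixture}
and Lemma~\ref{lm-1} give $\Pr\{b\in\mathscr C\}\le\Psi(\mu_0^2)+o(1)$. By \eqref{Psi},
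both this bound and $\Psi(\mu^2)$ tend to zero.

(iii) The same argument applies with $\bar\Delta\ge\Delta$. Also
$\bar\Delta^2/\sqrt m\le2k^2/n+k/\sqrt n$, which tends to zero if $k=o(\sqrt n)$.
For the unsplit version, \eqref{decomp} gives
\[
\|PX_G(\hb_G-\beta_G)\|_2^2=\|P\ve\|_2^2-2\ve^TPX_{-G}h+O_P(\sigma^2\bar\Delta^2).
\]
If $m\ge\log p$, then $\max_{l\notin G}\|Px_l\|_2=\eta(1)=O(\sqrt m)$ by
Proposition~\ref{prop-1}, and
\[
|\ve^TPX_{-G}h|\le\|X_{-G}^TP\ve\|_\infty\|h\|_1
=O_P\big(\sigma\sqrt{m\log p}\cdot\sigma s\sqrt{(\log p)/n}\big)
=O_P\big(\sigma^2\sqrt m\,k/\sqrt n\big).
\]
If $m<\log p$, then $\bar\Delta=O(k/\sqrt n)$, and the bound
$\|P\ve\|_2\|PX_{-G}h\|_2$ has the same order. Moreover
$\hs^2/\sigma^2=1+O_P(n^{-1/2})$ and $m=o(n)$. Thus
$\|PX_G(\hb_G-\beta_G)\|_2^2/\hs^2$ is a $\chi^2_m$ variable plus $o_P(\sqrt m)$, and
so is $mF_{m,\nu}$. The distribution functions of $(\chi^2_m-m)/\sqrt m$, $m\ge1$, are
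uniformly equicontinuous. Therefore the coverage tends to $1-\alpha$.

(iv) Let $r_n=\sqrt m+\Delta^2$. We have $\hs/\sigma\to1$ in probability and
$m(\hs^2/\sigma^2-1)=O_P(mk/n+m/\sqrt n)=O_P(r_n)$. For large $A$ and $n$, the cut-off
$(m+Ar_n)\hs^2/\sigma^2$ therefore lies in $[m+Ar_n/2,\ m+2Ar_n]$ and
$|\widetilde\mu-\mu|\le C\Delta$, with probability at least $1-\alpha/2$.
The law $H_{\widetilde\mu^2}$ has mean $m+\widetilde\mu^2$ and variance
$2m+4\widetilde\mu^2$. At $b=\beta_G$ we have $\widetilde\mu^2\le Cr_n$. At the stated
false values, $\mu\ge\|b-\beta_G\|_2/(\sigma\tau)$, so $\widetilde\mu^2\ge4Ar_n$ if
$A'$ is large. In both cases Chebyshev's inequality bounds the conditional probability
of error by $C/A\le\alpha/2$. \hfill$\square$

\medskip
The lower bounds share one prior. Take $s$ disjoint groups of
$K=\lfloor q/s\rfloor\ge p/(4s)$ indices outside $G$. Let $S$ contain one index from
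each group, chosen uniformly and independently. For an amplitude $\theta>0$, put
\[
\gamma=\theta\,1_S/\sqrt n,\qquad\rho=\|\gamma\|_2=\theta\sqrt{s/n}.
\]
For an independent copy $\gamma'$, we have $n\gamma^T\gamma'=\theta^2J$ with
$J\sim{\rm binomial}(s,1/K)$.

Let $\rho<1$, let $\omega$ be a unit vector, and let $(v,w)$ be jointly Gaussian, with
standard Gaussian marginals and ${\rm Cov}(v,w)=\omega\gamma^T$. By Mehler's formula,
its likelihood ratio against independence is
$\sum_{i\ge0}\rho^i\mathsf h_i(\omega^Tv)\mathsf h_i(\gamma^Tw/\rho)$, where
$\mathsf h_i$ are the orthonormal Hermite polynomials. Under independence, terms with
different $i$ are orthogonal, and the $i$th terms for $(\omega,\gamma)$ and
$(\omega',\gamma')$ have inner product $(\omega^T\omega'\,\gamma^T\gamma')^i$. For $n$
independent copies, the components $L^{(i)}$ of Hermite degree $2i$ of the likelihood
ratios therefore satisfy
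\begin{equation}\label{Mehler}
\E_0\,L^{(i)}_{\omega,\gamma}L^{(i)}_{\omega',\gamma'}
=\binom{n+i-1}{i}(\omega^T\omega'\,\gamma^T\gamma')^i.
\end{equation}

\medskip
{\bf Proof of Theorem \ref{th-3}.}
Take $\theta^2=c_1\log p$ with $c_1=\delta^2/576$, so that $\rho^2=c_1k/n\to0$.
In this proof $U$ is an orthonormal basis, determined by $X_G$, of the column space of
$X_G$. With probability tending to one, $\|X_G\|\le2\sqrt n$ and
$\max_l\|x_l\|_2\le2\sqrt n$. We may treat the cases $m\le k$ and $m>k$ separately.
In the second case $m\to\infty$.

(i) Let $W\in\R^{n\times q}$ and $\xi,\xi'\in\R^n$ have iid $N(0,1)$ entries,
independent of $\gamma$, and put $u=W\gamma+\sqrt{1-\rho^2}\,\xi$. We first recall the
detection bound of \cite{ITV10,Ver12}. Sum \eqref{Mehler} over $i$, with scalar $v$ and
$\omega=\omega'=1$. The $\chi^2$ divergence of the law of $(W,u)$ from that of $(W,\xi)$
is then
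\begin{equation}\label{chi}
\E(1-\gamma^T\gamma')^{-n}-1\le\E e^{2\theta^2J}-1
\le\exp(sp^{2c_1}/K)-1\le\exp(4p^{2c_1-\delta})-1\to0.
\end{equation}

\emph{Case $m\le k$.} Fix $j\in G$ and set
\[
X_{-G}=W,\qquad x_j=(u+\xi')/\sqrt2,\qquad y=(u-\xi')/\sqrt2.
\]
Let the other columns of $X_G$ be independent standard Gaussian vectors. Given
$(W,\gamma)$, both $x_j$ and $y$ have mean $W\gamma/\sqrt2$. Their corresponding entries
have variances $1-\rho^2/2$ and covariance $-\rho^2/2$. Hence, given $(X,\gamma)$, model
\eqref{LM} holds with
\[
\beta_j=-\frac{\rho^2}{2-\rho^2},\quad\beta_{G\setminus\{j\}}=0,\quad
\beta_{-G}=\frac{(1-\beta_j)\gamma}{\sqrt2},\quad
\sigma^2=\frac{1-\rho^2}{1-\rho^2/2}\le1.
\]
Here $|\beta_j|\ge c_1k/(2n)\ge c_1\Delta/\sqrt{8n}$.

\emph{Case $m>k$.} Let $X_G$ be an independent standard Gaussian matrix and set
\[
X_{-G}=(I_n-2UU^T)W,\qquad y=u.
\]
The reflection $I_n-2UU^T$ is orthogonal and is its own inverse. So $X$ has iid
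$N(0,1)$ entries and is independent of $\gamma$, and
$W\gamma=X_{-G}\gamma-2UU^TX_{-G}\gamma$. Given $(X,\gamma)$, model \eqref{LM} holds
with
\[
\beta_{-G}=\gamma,\qquad X_G\beta_G=-2UU^TX_{-G}\gamma,\qquad\sigma^2=1-\rho^2.
\]
Since $\|X_G\beta_G\|_2^2\sim4\rho^2\chi^2_m$, with probability tending to one we have
$n\|\beta_G\|_2^2\ge\rho^2m/2\ge c_1\Delta^2/4$.

In both cases, replacing $u$ by $\xi$ gives the law $\Pr_0$ under which all entries of
$(X,y)$ are iid $N(0,1)$. By \eqref{chi}, the two joint laws of $(X,y)$ have total
variation distance $o(1)$. The distance between the conditional laws of $y$ given $X$,
averaged over $X\sim P_{I_p}$, is at most twice as large. By Markov's inequality,
outside a set of designs of vanishing probability, there is thus a prior on
$\mathscr B_0(s)$ with two properties. It gives mass $1-o(1)$ to
$\|\beta_G\|_2\ge c\sigma\Delta/\sqrt n$, and the resulting law of $y$ is within $o(1)$
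of $N(0,I_n)$ in total variation. Applying this to the event $\{0\in\mathscr C\}$
proves (i).

(ii) If $m\le k$, the two laws just constructed have $\beta_j=0$ and
$\beta_j\le-\rho^2/2$. Under one of them, any estimator of $\beta_j$ errs by at least
$\rho^2/4$ with probability at least $1/2-o(1)$. This proves the claim in that case.

Let $m>k$ and $\sigma=1$. Draw $X\sim P_{I_p}$ and $S$ independently. Put
$B=U^TX_{-G}$, $\Pi=I_n-UU^T$ and $g=B1_S/\sqrt s\sim N(0,I_m)$. Define $\beta$ by
\[
\beta_{-G}=\gamma,\qquad\vartheta:=U^TX_G\beta_G=-\rho g.
\]
Then $y=\Pi X_{-G}\gamma+\ve$, and the standard Gaussian matrix $B$ is independent of
$(X_G,\Pi X_{-G},S,y)$. Hence $B$ is independent of
\[
M=\E[1_S1_S^T\mid X,y]/s.
\]
This positive semidefinite matrix has trace one, nonnegative entries, and row sums
$\pi_l=\Pr\{l\in S\mid X,y\}$. In particular $\|M\|\le\max_l\pi_l$.

We show that all $\pi_l$ are small. Fix $X$ such that $w_l=\Pi x_l/\sqrt n$ satisfies
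$\|w_l\|_2\le2$ for all $l$. Consider one group and let $l^*$ be its selected index.
If the selections in the other groups are revealed, the posterior probability of an
index $l$ in this group becomes $L_l/\sum_{l'}L_{l'}$. The sum is over the group, and
$L_l=\exp(-\|\theta w_{l^*}+\ve-\theta w_l\|_2^2/2)$. We have
$\log(L_l/L_{l'})\le\theta(w_l-w_{l'})^T\ve+8\theta^2$. Let $r=6/\delta$. Jensen's
inequality, applied to $x^r$ and then to $x^{-r}$, gives
\[
\E[(K\pi_l)^r\mid X]\le\frac1K\sum_{l'}\E[(L_l/L_{l'})^r\mid X]
\le e^{8r\theta^2+8r^2\theta^2}\le e^{16r^2\theta^2}=p.
\]
By Markov's inequality and a union bound, $\max_l\pi_l\le p^{\delta/2}/K$ with
conditional probability at least $1-1/p$. In that event
$m\|M\|\le4msp^{\delta/2-1}\le4p^{-\delta/2}$. By (A) with $t=\sqrt m$ and the
independence of $B$ and $M$, the event
\[
\Omega=\big\{\|BM^{1/2}\|\le2,\ \ \sqrt m/2\le\|g\|_2\le2\sqrt m\big\}
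\]
has probability tending to one. Outside a set of designs of vanishing probability,
$\Pr\{\Omega\mid X\}=1-o(1)$ and $\|X_G\|\le2\sqrt n$. Fix such a design.

Let $T=U^TX_G\widetilde\beta_G$ and $t=\rho\sqrt m/60$. Let $e$ be the supremum of
$\Pr_{\beta,1}\{|a^T(T-\vartheta)|>t\}$ over unit vectors $a$ and
$(\beta,1)\in\mathscr B_0(s)$. For large $m$ and any fixed $z$, a uniformly random unit
vector $a$ satisfies $|a^Tz|\ge\|z\|_2/(2\sqrt m)$ with probability at least $1/2$.
Averaging over $a$ gives $\Pr\{\|T-\vartheta\|_2>2t\sqrt m\}\le2e$. On $\Omega$,
$\|\vartheta\|_2\le120t\le t\sqrt m$ for large $m$. So $\|T\|_2\le3t\sqrt m$ except with
probability $2e+o(1)$.

Condition on $y$ and on any randomization used by the estimator. If
$\|T\|_2\le3t\sqrt m$ and $\|BM^{1/2}\|\le2$, the conditional expectation of $(g^TT)^2$
is $T^TBMB^TT\le36t^2m$. The conditional probability of $|g^TT|>12t\sqrt m$ is then at
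most $1/4$. Now take $a=g/\|g\|_2$, which is determined by $X$ and $\beta$. With
probability at least $3/4-2e-o(1)$,
\[
a^T(T-\vartheta)=\rho\|g\|_2+g^TT/\|g\|_2\ge30t-24t>t.
\]
This probability is also at most $e$, so $e\ge1/4-o(1)>1/5$. Finally,
$a^T(T-\vartheta)=(X_G^TUa)^T(\widetilde\beta_G-\beta_G)$ with
$\|X_G^TUa\|_2\le2\sqrt n$, and $t\ge\sqrt{c_1/2}\,\Delta/60$. Normalizing $X_G^TUa$
completes the proof. \hfill$\square$

\medskip
{\bf Proof of Proposition \ref{prop-2}.}
Take $\theta^2=\sqrt{m/D}/24$, so that $\rho^2\le1/24$. Let
$\omega=(\omega_G,\omega_0)\in\R^{m+1}$, where $\omega_0^2=1/(2\sqrt m)$ and $\omega_G$
has independent entries $\pm\{(1-\omega_0^2)/m\}^{1/2}$ with equal probabilities,
independent of $\gamma$. Given $(\omega,\gamma)$, let the rows of $((X_G,y),X_{-G})$ be
iid copies of the pair $(v,w)$ introduced before \eqref{Mehler}. The design covariance
has unit diagonal and eigenvalues in $[1-\rho,1+\rho]$. Given $w$, the vector $v$ has
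mean $\omega\gamma^Tw$ and inverse covariance $I+\rho^2\omega\omega^T/(1-\rho^2)$.
Hence \eqref{LM} holds with $\sigma\le1$, $\beta_{-G}$ proportional to $\gamma$, and
\[
\beta_G=-\frac{\rho^2\omega_0\omega_G}{1-\rho^2+\rho^2\omega_0^2},\qquad
n\|\beta_G\|_2^2\ge\frac{n\rho^4}{4\sqrt m}=\frac{s^2\sqrt m}{2304\,nD}.
\]

Let $1\le i\le D$. Then $\binom{n+i-1}i\le(2n)^i/i!\le(6n/i)^i$. Khintchine's inequality
gives $\E|\omega^T\omega'|^i\le(2\sqrt{i/m})^i$. Since $s/K\le4s^2/p\le1$, every
factorial moment of $J$ is at most $s/K$. A set of $i$ elements has at most $i^i$
partitions, so $\E J^i\le i^is/K$. By \eqref{Mehler}, the squared $L_2(\Pr_0)$ norm of
the projection of $d\Pr_1/d\Pr_0-1$ onto the polynomials of degree at most $2D$ is
bounded by
\[
\frac sK\sum_{i=1}^D\big(12\,\theta^2\sqrt{i/m}\big)^i
\le\frac sK\sum_{i\ge1}2^{-i}\le\frac{4s^2}p.
\]
The conclusion follows from the Cauchy--Schwarz inequality. \hfill$\square$

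\begin{thebibliography}{vdGBRD14}

\bibitem[Bar02]{Bar02} Y.~Baraud, \emph{Non-asymptotic minimax rates of testing in
signal detection}, Bernoulli \textbf{8} (2002), 577--606.

\bibitem[BCH14]{BCH14} A.~Belloni, V.~Chernozhukov, and C.~Hansen, \emph{Inference on
treatment effects after selection among high-dimensional controls}, Rev. Econ. Stud.
\textbf{81} (2014), 608--650.

\bibitem[BR13]{BR13} Q.~Berthet and P.~Rigollet, \emph{Optimal detection of sparse
principal components in high dimension}, Ann. Statist. \textbf{41} (2013), 1780--1815.

\bibitem[BZ22]{BZ22} P.~C. Bellec and C.-H. Zhang, \emph{De-biasing the lasso with
degrees-of-freedom adjustment}, Bernoulli \textbf{28} (2022), 713--743.

\bibitem[CCG21]{CCG21} T.~Cai, T.~T. Cai, and Z.~Guo, \emph{Optimal statistical
inference for individualized treatment effects in high-dimensional models},
J. R. Stat. Soc. B \textbf{83} (2021), 669--719.

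\bibitem[CG17]{CG17} T.~T. Cai and Z.~Guo, \emph{Confidence intervals for
high-dimensional linear regression: minimax rates and adaptivity}, Ann. Statist.
\textbf{45} (2017), 615--646.

\bibitem[CLC23]{CLC23} J.~Chen, Q.~Li, and H.~Y. Chen, \emph{Testing generalized linear
models with high-dimensional nuisance parameters}, Biometrika \textbf{110} (2023),
83--99.

\bibitem[dAEJL07]{dAEJL07} A.~d'Aspremont, L.~El Ghaoui, M.~I. Jordan, and
G.~R.~G. Lanckriet, \emph{A direct formulation for sparse PCA using semidefinite
programming}, SIAM Rev. \textbf{49} (2007), 434--448.

\bibitem[DBZ17]{DBZ17} R.~Dezeure, P.~B\"uhlmann, and C.-H. Zhang,
\emph{High-dimensional simultaneous inference with the bootstrap}, Test \textbf{26}
(2017), 685--719.

\bibitem[DS01]{DS01} K.~Davidson and S.~Szarek, \emph{Local operator theory, random
matrices and Banach spaces}, Handbook of the Geometry of Banach Spaces, vol.~1, 2001,
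317--366.

\bibitem[Gor85]{Gor85} Y.~Gordon, \emph{Some inequalities for Gaussian processes and
applications}, Israel J. Math. \textbf{50} (1985), 265--289.

\bibitem[GRBC21]{GRBC21} Z.~Guo, C.~Renaux, P.~B\"uhlmann, and T.~T. Cai, \emph{Group
inference in high dimensions with applications to hierarchical testing}, Electron. J.
Stat. \textbf{15} (2021), 6633--6676.

\bibitem[ITV10]{ITV10} Yu.~I. Ingster, A.~B. Tsybakov, and N.~Verzelen, \emph{Detection
boundary in sparse regression}, Electron. J. Stat. \textbf{4} (2010), 1476--1526.

\bibitem[JM14]{JM14} A.~Javanmard and A.~Montanari, \emph{Confidence intervals and
hypothesis testing for high-dimensional regression}, J. Mach. Learn. Res. \textbf{15}
(2014), 2869--2909.

\bibitem[JM18]{JM18} A.~Javanmard and A.~Montanari, \emph{Debiasing the lasso: optimal
sample size for Gaussian designs}, Ann. Statist. \textbf{46} (2018), 2593--2622.

\bibitem[KWB22]{KWB22} D.~Kunisky, A.~S. Wein, and A.~S. Bandeira, \emph{Notes on
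computational hardness of hypothesis testing: predictions using the low-degree
likelihood ratio}, Mathematical Analysis, its Applications and Computation, Springer,
2022, 1--50.

\bibitem[MZ16]{MZ16} R.~Mitra and C.-H. Zhang, \emph{The benefit of group sparsity in
group inference with de-biased scaled group Lasso}, Electron. J. Stat. \textbf{10}
(2016), 1829--1873.

\bibitem[RSZZ15]{RSZZ15} Z.~Ren, T.~Sun, C.-H. Zhang, and H.~H. Zhou, \emph{Asymptotic
normality and optimalities in estimation of large Gaussian graphical models},
Ann. Statist. \textbf{43} (2015), 991--1026.

\bibitem[RWY10]{RWY10} G.~Raskutti, M.~J. Wainwright, and B.~Yu, \emph{Restricted
eigenvalue properties for correlated Gaussian designs}, J. Mach. Learn. Res.
\textbf{11} (2010), 2241--2259.

\bibitem[SZ12]{SZ12} T.~Sun and C.-H. Zhang, \emph{Scaled sparse linear regression},
Biometrika \textbf{99} (2012), 879--898.

\bibitem[vdGBRD14]{vdGBRD14} S.~van~de Geer, P.~B\"uhlmann, Y.~Ritov, and R.~Dezeure,
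\emph{On asymptotically optimal confidence regions and tests for high-dimensional
models}, Ann. Statist. \textbf{42} (2014), 1166--1202.

\bibitem[vdGS16]{vdGS16} S.~van~de Geer and B.~Stucky, \emph{$\chi^2$-confidence sets in
high-dimensional regression}, Statistical Analysis for High-Dimensional Data, Springer,
2016, 279--306.

\bibitem[Ver12]{Ver12} N.~Verzelen, \emph{Minimax risks for sparse regressions:
ultra-high dimensional phenomenons}, Electron. J. Stat. \textbf{6} (2012), 38--90.

\bibitem[XH26]{XH26} J.~Xie and D.~Huang, \emph{Linear functional testing with general
loadings in sparse regression: separation rates and computational barriers},
arXiv:2605.21360, 2026.

\bibitem[ZC17]{ZC17} X.~Zhang and G.~Cheng, \emph{Simultaneous inference for
high-dimensional linear models}, J. Amer. Statist. Assoc. \textbf{112} (2017), 757--768.

\bibitem[ZZ14]{ZZ14} C.-H. Zhang and S.~S. Zhang, \emph{Confidence intervals for low
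dimensional parameters in high dimensional linear models}, J. R. Stat. Soc. B
\textbf{76} (2014), 217--242. Theorem numbers refer to arXiv:1110.2563.

\end{thebibliography}
\end{document}
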